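# Optimal pupil masks for semiparametric incoherent imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the shape of a subdiffraction incoherent object is unknown, the Cramér-Rao bound for estimating its $k$th moment from an ordinary image is of order $1/N$, where $N$ is the photon number. The quantum limit is of order $\Delta^{2\lfloor k/2\rfloor}/N$, where $\Delta\ll1$ is the object size. Here I ask how much of this gap a camera can close with the best mask in its pupil. The answer is all but one power of $\Delta$, for every $k\ge2$. I construct a single passive mask, with exactly unbiased linear estimators, that reaches the error $\Delta^{2\lfloor k/2\rfloor-1}/N$ for all such moments up to any prescribed order, and I prove that no mask or adaptive sequence of masks has a better scaling. Dark fringes alone do not suffice: for a class of apodized pupils with fringes of any depth, the exact bound remains of order $1/N$.

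## I. Introduction

Light from a small incoherent object can be measured by a camera or sorted into spatial modes before detection. The second method, spatial-mode demultiplexing (SPADE) [1], has become the standard route to the quantum limit of passive imaging [2]. Tsang compared the two methods for objects of unknown shape by means of semiparametric estimation theory [3]. He found that the Cramér-Rao bound (CRB) for each object moment is of order $1/N$ with direct imaging, under a completeness assumption on the point-spread function. SPADE instead achieves $\Delta^k/N$ for a moment of even order $k$. For general $k$ the quantum limit is of order $\Delta^{2\lfloor k/2\rfloor}/N$ [4–6].

That comparison adapts the mode sorter to the task and leaves the camera as it is. A camera can also be adapted, by placing a mask in its pupil. Paúr and coworkers showed that zeros of the point-spread function, which a phase mask can create, improve the information about the separation of two point sources by a factor of order $1/\Delta$ [7,8]. The corresponding result for detecting a second source appears in Ref. [9]. Tsang suggested that zeros should improve a parametric-submodel bound for the moments by the same factor [6], and supported this numerically for the hard aperture [10]. He left open how much zeros can help, and whether the gain survives in the full semiparametric problem. The recent theory of Ref. [11] computes semiparametric bounds numerically for given point-spread functions. I know of no earlier optimization of the semiparametric bound over the pupil.

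Here I carry out that optimization, up to constant factors. For each $k\ge2$ and each nondegenerate object shape,

$$
\inf_{\rm masks}{\rm CRB}=\frac{\Theta(\Delta^{2\lfloor k/2\rfloor-1})}{N},\tag{1.1}
$$

where $N$ counts the photons before the mask. For $k\ge4$ this is lower than the order $\Delta/N$ suggested by simple zeros, and the advantage of SPADE no longer grows with $k$. The design uses high-order nulls, an idea familiar from nulling interferometry [12]. The main difficulty is that a null measures a moment contaminated by all the higher ones, and removing the contamination can destroy the entire gain. The remedy is to give the transfer function zeros as well.

Section II sets up the model. Section III computes the exact CRB for apodized pupils. Section IV designs the mask, and Sec. V constructs its estimators. Section VI proves the limit to all masks. Section VII compares the methods and treats biased estimators, adaptive masks, and two-dimensional objects. Section VIII concludes, and the Appendices supply the technical estimates.

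## II. Direct imaging with a pupil mask

Let the dimension be $d=1$ or $2$, and choose units such that the aperture is the unit ball $\mathcal B$ of spatial frequencies. A mask is a complex function $T$ on $\mathcal B$ with $|T|\le1$. It gives the field and intensity point-spread functions

$$
\psi(x)=\frac{1}{\sqrt{(2\pi)^d|\mathcal B|}}\int_{\mathcal B}T(\kappa)e^{i\kappa\cdot x}d\kappa,\qquad H=|\psi|^2,\tag{2.1}
$$

with $\int H\le1$. I call $\hat H(t)=\int H(x)e^{-it\cdot x}dx$ the transfer function, and I call the support of the Fourier transform of a function its spectrum. The spectrum of $H$ lies in $|t|\le2$.

The object is a probability measure $F$ on $|y|\le\Delta\le1$. The camera records a Poisson process $n$ with intensity $Nf$, where

$$
f(x)=\int H(x-y)\,dF(y).\tag{2.2}
$$

Light absorbed by the mask thus counts against the camera. The parameter of interest is $\beta=\int b\,dF$, where $b$ is a nonzero real homogeneous polynomial of degree $k$. In one dimension I take $b(y)=y^k$ and write $\beta=\theta_k$.

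For each bounded real function $s$, consider the submodel $dF_\vartheta=(1+\vartheta s)\,dF$. Its score is $g_s/f$ and its Fisher information is $J(s)$, where

$$
g_s(x)=\int H(x-y)s(y)\,dF(y),\qquad J(s)=N\int\frac{g_s^2}{f}\,dx.\tag{2.3}
$$

The semiparametric bound is the least favorable submodel bound [6,13],

$$
{\rm CRB}=\sup_s\frac{\left(\int bs\,dF\right)^2}{J(s)}.\tag{2.4}
$$

Following Ref. [3], let $\mathcal H=L^2(f\,dx)$, and let the tangent space $\mathcal T\subseteq\mathcal H$ be the closed span of the scores. Suppose that $h\in\mathcal H$ is an influence function, in the sense that

$$
\int h(x)H(x-y)\,dx=b(y)\quad\text{for all }y.\tag{2.5}
$$

Then $\check\beta=N^{-1}\int h\,dn$ is unbiased. Since $\int bs\,dF$ is the inner product of $h$ with the score,

$$
{\rm CRB}=\frac{\|\Pi(h|\mathcal T)\|_{\mathcal H}^2}{N}\le\frac1N\int h^2f\,dx=\mathbb V(\check\beta),\tag{2.6}
$$

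where $\Pi$ is the orthogonal projection and $\mathbb V$ is the variance.

Below, $c$ and $C$ denote positive constants that do not depend on $\Delta$ or $N$, and $O(\Delta^\infty)$ means $O(\Delta^q)$ for every $q$. Sections III–V assume $d=1$.

## III. Cramér-Rao bound for apodized pupils

The direct-imaging formula of Ref. [3] is derived from $\mathcal T=\mathcal H$. This equality fails for every finite aperture, because $\cos tx$ is orthogonal to all the scores when $|t|>2$. The formula can nevertheless be rescued for many pupils.

Let $F$ have infinite support, and suppose that, for an integer $r\ge k+1$,

$$
\hat H(t)\ne0\ \text{ for }|t|<2,\qquad H(x)\le\frac{C}{(1+|x|)^{2r}},\qquad f(x)\ge\frac{c_F}{(1+|x|)^{2r}},\tag{3.1}
$$

where $c_F>0$ may depend on the object. Appendix A proves that

$$
\mathcal T=\{h\in\mathcal H:\ hf\text{ has spectrum in }[-2,2]\}.\tag{3.2}
$$

Convolution with $H$ acts on polynomials of degree at most $k$ as an invertible triangular matrix, so Eq. (2.5) has a polynomial solution $\tilde\theta_k$. This is the image-moment influence function of Ref. [3], and it belongs to $\mathcal H$ because $r\ge k+1$. The Fourier transform of $\tilde\theta_kf$ is a linear combination of derivatives of $\hat f$, so it vanishes outside $[-2,2]$. Hence $\tilde\theta_k\in\mathcal T$, and

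$$
N\,{\rm CRB}=\int\tilde\theta_k^2f\,dx\ \longrightarrow\ \int\tilde\theta_k^2H\,dx>0\qquad(\Delta\to0).\tag{3.3}
$$

For example, take

$$
\psi(x)\propto\prod_{j=1}^r\frac{\sin\lambda_jx}{\lambda_jx},\qquad\lambda_j>0,\qquad\sum_j\lambda_j=1.\tag{3.4}
$$

The mask is a convolution of rectangles and is positive on $(-1,1)$, so $\hat H>0$ on $(-2,2)$. The upper bound on $H$ is immediate. The lower bound on $f$ holds because $\int\prod_j\sin^2(\phi_j-\lambda_jy)\,dF(y)$ is a positive continuous function on the compact torus of phases $\phi_j$.

By repeating values of $\lambda_j$, one can give $H$ infinitely many zeros of any desired even order. Equation (3.3) shows that they do nothing for the scaling of the semiparametric bound. A useful mask must violate Eqs. (3.1), and the one below does so through zeros of $\hat H$.

## IV. Mask design

Fix an integer $M\ge1$. This section and the next prove the following.

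> For every sufficiently small $\Delta$ there is one mask, together with linear estimators $\check\theta_2,\dots,\check\theta_{2M}$, such that each $\check\theta_k$ is unbiased for every object of bounded support and
> $$\mathbb V(\check\theta_k)\le\frac{C\Delta^{2\lfloor k/2\rfloor-1}}{N}\tag{4.1}$$
> for every probability measure $F$ on $[-\Delta,\Delta]$. The constant $C$ depends only on $M$.

For each even order $2m$, the point-spread function will contain a bright pattern that behaves as $x^{2m}$ near its center, and a faint pattern that measures the deviation of the bright one from $x^{2m}$. Two strong lobes at the ends will supply the zeros of the transfer function.

### A. Building blocks

Let $\varphi$ be the inverse Fourier transform of a smooth, even, nonnegative function supported in $[-1,1]$, normalized so that $\varphi(0)=1$. Define

$$
K(x)=\int_x^\infty u\,\varphi(u)^2du.\tag{4.2}
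$$

This is an even, nonnegative Schwartz function that decreases with $|x|$. Its spectrum lies in $[-2,2]$, because $K'=-x\varphi^2$.

Choose $t_0>0$ such that $\hat K>0$ on $[-t_0,t_0]$, and let $\chi(x)=\varphi(t_0x/2)^2$. Then $\chi$ is even, $0\le\chi\le\chi(0)=1$, and its spectrum lies in $[-t_0,t_0]$. For $m=1,\dots,M$, define an even real Schwartz function $B_m$ and an even polynomial $p_m$ by

$$
B_m*K=x^{2m}\chi,\qquad p_m*K=x^{2m}.\tag{4.3}
$$

The first exists by division of Fourier transforms. The second has degree $2m$ and a positive leading coefficient.

Define $2M$ patterns $a_\ell$ with weights $\epsilon_\ell$ by

$$
a_m=B_m,\quad\epsilon_m=\sigma;\qquad a_{M+m}=p_m-B_m,\quad\epsilon_{M+m}=\Delta,\tag{4.4}
$$

where the constant $\sigma>0$ obeys $4\sigma\sum_m\|B_m\|_1\le1$. They satisfy

$$
0\le a_m*K\le x^{2m},\qquad 0\le a_{M+m}*K=x^{2m}(1-\chi)\le Cx^{2m+2}.\tag{4.5}
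$$

### B. Point-spread function

Set

$$
w=\Delta^{-1/(2M+3)},\qquad x_\ell=3\ell w,\qquad W=(6M+3)w,\tag{4.6}
$$

and write $a_\ell^w=a_\ell1_{|x|\le w}$. Place the truncated patterns in disjoint windows centered at $\pm x_\ell$, on top of a weak uniform floor:

$$
\alpha(x)=\Delta^{2M+3}1_{|x|\le W}+\sum_{\ell=1}^{2M}\epsilon_\ell\left[a^w_\ell(x-x_\ell)+a^w_\ell(x+x_\ell)\right].\tag{4.7}
$$

The bright patterns contribute at most $1/2$ to $\|\alpha\|_1$, and the other terms contribute $O(w^{-2})$. Hence $\|\alpha\|_1\le1$ for small $\Delta$. With $\delta_z$ denoting the unit mass at $z$, the design is

$$
H=\tau A*K,\qquad A=\delta_{-W}+\delta_W+\alpha.\tag{4.8}
$$

Appendix B shows that $H\ge0$ and $\int\sqrt H\,dx\le C\sqrt\tau$. By the Fejér-Riesz-Akhiezer theorem [14, Sec. 7.5], a nonnegative integrable function with spectrum in $[-2,2]$ equals $|\psi|^2$ for some $\psi\in L^2$ with spectrum in $[-1,1]$. Inverting Eq. (2.1) gives

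$$
|T|\le\pi^{-1/2}\int\sqrt H\,dx\le1
$$

for a suitable constant $\tau>0$. The mask is therefore passive, and it transmits a fraction of the light that is bounded below as $\Delta\to0$.

Appendix B also shows that the image is dark in three places:

$$
\begin{aligned}
f(x)&\le C\Delta^{2m}&&\text{if }|x-x_m|\le\Delta,\\
f(x)&\le C\Delta^{2m+3}&&\text{if }|x-x_{M+m}|\le\Delta,\\
f(x)&\le C_q|x|^{-q}\ \text{ for every }q&&\text{if }|x|\ge W+w-\Delta.
\end{aligned}\tag{4.9}
$$

Finally, $\hat A(t)=2\cos Wt+\hat\alpha(t)$ is real and $|\hat\alpha|\le1$. The transfer function therefore has a zero between any two consecutive multiples of $\pi/W$.

## V. Moment estimation with the mask

Since $H$ is even, Eq. (2.5) reads $h*H=b$. By Eqs. (4.3) and (4.8), an influence function for $\theta_{2m}$ is obtained by solving

$$
h*A=p_m/\tau.\tag{5.1}
$$

The zeros of $\hat A$ allow many solutions of polynomial growth. I construct one that avoids the bright parts of the image.

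Begin with point samples at the centers of the two patterns of order $2m$,

$$
\mu=\sigma^{-1}\delta_{x_m}+\Delta^{-1}\delta_{x_{M+m}}.\tag{5.2}
$$

On the interval $(-w,w)$, the measure $\mu*A$ has the density

$$
a_m+a_{M+m}+\gamma=p_m+\gamma,\qquad\gamma=\Delta^{2M+3}(\sigma^{-1}+\Delta^{-1}).\tag{5.3}
$$

The residual measure $\xi=(p_m+\gamma)\,dy-\mu*A$ thus splits into a part $\xi_+$ on $[w,\infty)$ and a part $\xi_-$ on $(-\infty,-w]$. Its total variation on $[-X,X]$ is at most $C(\Delta^{-1}+X^{2M+1})$ for $X\ge1$.

To smooth the samples, take a smooth $\rho$ supported in $[-1,1]$ with $\int\rho=1$ and $\int x^j\rho\,dx=0$ for $1\le j\le2M$. Let $\rho_\Delta(x)=\rho(x/\Delta)/\Delta$. Convolution with $\rho_\Delta$ leaves $p_m+\gamma$ unchanged, and $\|\rho_\Delta^{(j)}\|_2^2\le C\Delta^{-1-2j}$ for $j=0,1$.

The residual can be cancelled from outside the bright region. Appendix C gives a smooth $h_+$ that obeys $h_+*A=\rho_\Delta*\xi_+$, vanishes for $x\le W+w-\Delta$, and satisfies

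$$
\|h_+^{(j)}\|_{L^2(-\infty,X)}\le\frac{2X}{W}\|\rho_\Delta^{(j)}*\xi_+\|_{L^2(-\infty,X)}\le C\Delta^{-5/2}X^{2M+2}\tag{5.4}
$$

for $X\ge W$ and $j=0,1$. The second step is Young's inequality. Since $A$ is even, the mirror-image construction gives $h_-$ with $h_-*A=\rho_\Delta*\xi_-$. Now define

$$
h_m=\frac1\tau\left[\rho_\Delta*\mu+h_++h_--\frac{\gamma}{A(\mathbb R)}\right],\tag{5.5}
$$

noting that $A(\mathbb R)\ge1$. Then

$$
\tau h_m*A=\rho_\Delta*(\mu*A+\xi)-\gamma=p_m,
$$

which is Eq. (5.1). The polynomial bound (5.4) and the rapid decay of $K$ justify a further convolution with $K$, as well as differentiation, giving

$$
h_m*H=y^{2m},\qquad h_m'*H=2m\,y^{2m-1}.\tag{5.6}
$$

These identities hold for all real $y$, so the estimators

$$
\check\theta_{2m}=\frac1N\int h_m\,dn,\qquad\check\theta_{2m-1}=\frac1{2mN}\int h_m'\,dn\tag{5.7}
$$

are exactly unbiased.

It remains to bound $\int(h_m^{(j)})^2f\,dx$ for $j=0,1$, which can be done term by term using Eqs. (4.9). The bright sample contributes at most $C\Delta^{-1-2j}\Delta^{2m}$. The faint sample contributes at most

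$$
C\Delta^{-2}\Delta^{-1-2j}\Delta^{2m+3}=C\Delta^{2m-2j},
$$

which is smaller by a factor $\Delta$. The constant term contributes $O(\Delta^{4M+4})$. For $h_\pm$, summing Eq. (5.4) over the intervals $2^\nu W\le|x|\le2^{\nu+1}W$ gives

$$
\int(h_\pm^{(j)})^2f\,dx\le C_q\Delta^{-5}W^{4M+4-q}=O(\Delta^\infty),\tag{5.8}
$$

because $q>4M+4$ is arbitrary and $W$ grows as a negative power of $\Delta$. Altogether,

$$
\mathbb V(\check\theta_{2m})\le\frac{C\Delta^{2m-1}}N,\qquad\mathbb V(\check\theta_{2m-1})\le\frac{C\Delta^{2m-3}}N,\tag{5.9}
$$

which proves Eq. (4.1). By Eq. (2.6), the CRB obeys the same bounds.

## VI. Limit to all masks

Let $d=1$ or $2$. Let $F$ be the distribution of $\Delta u$, where $u$ has a fixed distribution $F_1$ on the unit ball. Call the shape nondegenerate if no nonzero polynomial of degree at most $k$ vanishes on the support of $F_1$. In one dimension this means that the object has at least $k+1$ points.

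> For $k\ge2$, a nondegenerate shape, $0<\Delta\le1$, and every mask,
> $${\rm CRB}\ge\frac{c\,\Delta^{2\lfloor k/2\rfloor-1}}{N}.\tag{6.1}$$
> The constant $c$ depends only on $b$ and $F_1$.

The mask may depend on $\Delta$ and on the object, and it need not be smooth.

I use the orthogonal-polynomial submodel of Ref. [6]. Let $S$ be $b$ minus its projection in $L^2(F_1)$ onto the polynomials of degree less than $k$, and set $s(y)=S(y/\Delta)$. Nondegeneracy gives $S\neq0$, and

$$
\int s\,dF=0,\qquad\int bs\,dF=\Delta^k\int S^2dF_1.
$$

With $m=\lceil k/2\rceil$, Eq. (6.1) therefore follows from

$$
J(s)\le CN\Delta^{2m+1}\int|\psi|^2dx.\tag{6.2}
$$

As $s$ has zero mean, the bound holds even if the total brightness is known.

To prove Eq. (6.2), expand the field rather than the intensity:

$$
\psi(x-\Delta u)=\sum_{j=0}^mP_j(u)+R(u),\qquad P_j(u)=\frac{(-\Delta)^j}{j!}(u\cdot\nabla)^j\psi(x).\tag{6.3}
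$$

Let $\bar R(x)$ be the norm of $R$ in $L^2(F_1)$, and let $c_j(x)=\max_{|u|=1}|P_j(u)|$. Plancherel's theorem and the bandwidth limit give

$$
\int\bar R^2dx\le\Delta^{2m+2}\int|\psi|^2dx.\tag{6.4}
$$

At points where $f\le\bar R^2$, the bound $|g_s|\le Cf$ gives $g_s^2/f\le C\bar R^2$.

At all other points, $\sum_jP_j$ has norm at most $2\sqrt f$ in $L^2(F_1)$. By nondegeneracy this is a norm on the polynomials of degree at most $m$, so $c_j^2\le Cf$ for each $j\le m$. Now insert Eq. (6.3) into $g_s=\int|\psi(x-\Delta u)|^2S(u)\,dF_1(u)$. The terms that contain $R$ are at most $C\sqrt f\,\bar R$. A product $P_jP_{j'}^*$ integrates to zero against $S$ unless $j+j'\ge k$, so one index must equal $m$ and the other must be at least $\lfloor k/2\rfloor$. Since $f\ge c\max(c_0^2,c_j^2)$ and $c_0=|\psi|$, both cases are covered by

$$
\frac{g_s^2}{f}\le C\bar R^2+C\sum_{j=\lfloor k/2\rfloor}^{m}c_m^2\min\left(1,\frac{c_j^2}{|\psi|^2}\right).\tag{6.5}
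$$

The assumption $k\ge2$ ensures that $j\ge1$ in this sum.

The remaining task is to show that no field has too much dark area. Appendix D proves that, if $\psi\in L^2(\mathbb R)$ has spectrum in $[-1,1]$ and $1\le j\le m$, then

$$
\int|\psi^{(m)}|^2\min\left(1,\left|\frac{\Delta^j\psi^{(j)}}{\psi}\right|^2\right)dx\le C\Delta\int|\psi|^2dx,\tag{6.6}
$$

with $C$ depending only on $m$. For $d=1$, Eqs. (6.4)–(6.6) give Eq. (6.2).

For $d=2$, fix $2m+1$ pairwise nonparallel unit vectors $\omega$. A homogeneous polynomial of degree at most $m$ is determined by its values at any $m+1$ of them. Hence there is a constant $\eta>0$ such that $|P_j(\omega)|\ge\eta c_j$ fails for at most $m$ of the vectors. At each $x$, some $\omega$ therefore satisfies this inequality for both $P_j$ and $P_m$, so

$$
c_m^2\min\left(1,\frac{c_j^2}{|\psi|^2}\right)\le C\Delta^{2m}\sum_\omega|\partial_\omega^m\psi|^2\min\left(1,\left|\frac{\Delta^j\partial^j_\omega\psi}{\psi}\right|^2\right).\tag{6.7}
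$$

The restriction of $\psi$ to almost every line parallel to $\omega$ is square-integrable with spectrum in $[-1,1]$. Applying Eq. (6.6) on each line and integrating over the lines completes the proof.

## VII. Comparison of imaging methods

Equations (4.1) and (6.1) establish Eq. (1.1) in one dimension. The table lists the orders of magnitude for $k\ge2$. Its last column is the photon number at which the bound falls to $\Delta^{2k}$, the scale of the squared moment.

| Measurement | $N\times$ bound | Photon number |
|---|---|---|
| Camera with a Gaussian point-spread function [3] or a pupil from Sec. III | $1$ | $\Delta^{-2k}$ |
| Camera with the best mask | $\Delta^{2\lfloor k/2\rfloor-1}$ | $\Delta^{-2\lceil k/2\rceil-1}$ |
| Quantum limit and SPADE [3–6] | $\Delta^{2\lfloor k/2\rfloor}$ | $\Delta^{-2\lceil k/2\rceil}$ |

For odd $k$, Ref. [6] shows that SPADE attains the last row for generalized moments, which agree with $\theta_k$ to leading order. For the sixth moment, the three photon numbers are $\Delta^{-12}$, $\Delta^{-7}$, and $\Delta^{-6}$.

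The lost power has a simple origin. A mode of order $m$ carries about $N\Delta^{2m}$ photons, and SPADE collects all of them. A camera sees them free of the lower modes only within a distance $\Delta$ of a null. By Eq. (6.6), no mask can increase that share by more than a constant factor.

The masked camera is still shift-invariant. If the object lies within $\Delta$ of a point $y_0$, the filter $h_m(x-y_0)$ estimates the moment about $y_0$. The centering can thus be done after the exposure, whereas a mode sorter must be aligned beforehand.

### A. Two-dimensional objects

Given a unit vector $\omega$, restrict the circular aperture to the inscribed square with a side parallel to $\omega$. Apply the mask $T(\sqrt2\,\omega\cdot\kappa)$, with $T$ from Sec. IV. The point-spread function factorizes, and the coordinates $\omega\cdot x/\sqrt2$ of the photons obey the one-dimensional model for the projected object, with $N$ replaced by $2N/\pi$. This yields unbiased estimators of $\int(\omega\cdot y)^kdF$ that obey Eq. (4.1).

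For $2M+1$ pairwise nonparallel directions, the powers $(\omega\cdot y)^k$ span the homogeneous polynomials of each degree $k\le2M$. Rotating the one mask through $2M+1$ equal exposures therefore achieves Eq. (4.1) for all the moments of orders $2$ to $2M$. Fisher information adds over exposures, so Eq. (6.1) also holds for any sequence of masks. Equation (1.1) is thus valid in two dimensions, with the infimum taken over such sequences.

### B. Biased estimators and adaptive masks

Allow any estimator and any finite sequence of exposures of prescribed durations, with each mask chosen from the earlier data. Take $F_1$ uniform and $s$ as in Sec. VI.

For one exposure, the relative entropy of the data under $F_\vartheta$ with respect to $F$ is at most $\vartheta^2J(s)$. This follows from $v\ln v-v+1\le(v-1)^2$ applied to the ratio of the Poisson intensities. Since Eq. (6.2) is uniform over masks, the chain rule bounds the total relative entropy by $C\vartheta^2N\Delta^{2m+1}$.

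Choose $\vartheta=c\min\{1,(N\Delta^{2m+1})^{-1/2}\}$, so that $F_\vartheta$ is a probability measure and the relative entropy is at most $1$. The two values of $\beta$ differ by a constant times $\vartheta\Delta^k$. Le Cam's two-point bound [15, Theorem 2.2] then gives the lower half of

$$
\inf_{\text{masks},\,\check\beta}\ \sup_F\ \mathbb E(\check\beta-\beta)^2=\Theta\!\left(\min\left\{\Delta^{2k},\ \frac{\Delta^{2\lfloor k/2\rfloor-1}}N\right\}\right),\tag{7.1}
$$

where $F$ ranges over the probability measures on $|y|\le\Delta$. The upper half follows from Eq. (4.1) and the estimator $\check\beta=0$. Equation (7.1) holds for all $N>0$ and all sufficiently small $\Delta$, with constants independent of both.

## VIII. Conclusion

Once the pupil is designed for the task, the gap between direct imaging and the quantum limit is one power of the object size for every moment of order two or higher. One passive mask achieves this for all such moments up to a given order, with no knowledge of the object shape. Neither adaptivity nor biased estimation can remove the last power, so SPADE keeps a strict advantage over every masked camera.

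The results concern scaling only. I have not optimized the constants, and those of the present construction are likely to be large. The model also assumes an exactly fabricated mask, no background light, and pixels much smaller than $\Delta$.

The mask depends on an upper bound for the object size, and its point-spread function widens slowly as that bound decreases. Section III shows that a large class of fixed masks cannot work. Whether some other mask, independent of $\Delta$, attains Eq. (1.1) remains open.

## Appendix A: Tangent space for a bandlimited point-spread function

Let $\mathcal S$ be the $L^2$ Sobolev space of order $r$ on the frequency axis. It is closed under multiplication, and the product is continuous. By Eqs. (3.1), $f$ is bounded above and below by multiples of $(1+|x|)^{-2r}$. The map $h\mapsto\widehat{hf}$ is therefore an isomorphism from the complexification of $\mathcal H$ onto $\mathcal S$. It sends the scores to

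$$
\hat g_s(t)=\hat H(t)\int e^{-ity}s(y)\,dF(y).\tag{A1}
$$

These lie in the closed subspace $\mathcal S_0$ of functions supported in $[-2,2]$. To prove Eq. (3.2), it suffices to show that a bounded functional $\Lambda$ on $\mathcal S$ that annihilates every $\hat g_s$ also annihilates $\mathcal S_0$.

The decay of $H$ gives $\hat H\in\mathcal S$. Hence $\phi\mapsto\Lambda(\hat H\phi)$ is a distribution of compact support, and its Fourier transform $\Lambda(\hat He^{-ity})$ is entire in $y$. This function integrates to zero against every $s\,dF$, so it vanishes on the support of $F$. The support is infinite and bounded, so the function vanishes identically. Thus $\Lambda(\hat H\phi)=0$ for all smooth $\phi$, and by continuity for all $\phi\in\mathcal S$.

If $\phi$ is smooth with compact support in $(-2,2)$, then $\hat H$ is bounded away from zero on that support. Consequently $\phi/\hat H\in\mathcal S$ and $\Lambda(\phi)=0$. Such functions are dense in $\mathcal S_0$, as one sees by shrinking the support with a dilation and then mollifying.

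## Appendix B: Properties of the designed point-spread function

Each $a_\ell$ grows at most polynomially, $K$ decays faster than any power, and $w$ is a negative power of $\Delta$. Therefore

$$
(a_\ell^w*K)(x)=(a_\ell*K)(x)+O(\Delta^\infty)\qquad\text{for }|x|\le w/2.\tag{B1}
$$

The negative part of $a_\ell$ decays faster than any power, because $B_m$ is Schwartz and $p_m$ is positive outside a bounded set. Its convolution with $K$ is thus $O(\Delta^\infty)$ for $|x|\ge w/2$. Together with Eqs. (4.5) and (B1), this gives $a_\ell^w*K\ge-O(\Delta^\infty)$ uniformly on the line.

For $|x|\le W$, the floor contributes at least $\Delta^{2M+3}\int_0^WK$ to $A*K$, which outweighs these errors. For $|x|\ge W$, the monotonicity of $K$ gives

$$
|(\alpha*K)(x)|\le\|\alpha\|_1K(|x|-W)\le K(|x|-W),
$$

so the nearer end lobe outweighs $\alpha*K$. Hence $H\ge0$ everywhere.

To bound $\int\sqrt H$, use the subadditivity of the square root and treat each term of $A$ separately. The end lobes and the bright patterns contribute constants, because $\sqrt K$ and $\sqrt{|B_m|*K}$ are integrable. For the other terms, the Cauchy-Schwarz inequality gives

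$$
\left(\int\sqrt{|a|*K}\,dx\right)^2\le\pi\int(1+x^2)(|a|*K)\,dx\le C\int(1+x^2)|a|\,dx.\tag{B2}
$$

The right-hand side is $O(\Delta w^{2M+3})=O(1)$ for a weighted faint pattern centered at the origin, and $O(\Delta^{2M+3}W^3)=O(1)$ for the floor. Thus $\int\sqrt H\le C\sqrt\tau$.

For $|x|\le2\Delta$, the end lobes and all the other windows are at a distance of at least $w$ from $x_\ell+x$. Equation (B1) then gives

$$
H(x_\ell+x)=\tau\epsilon_\ell(a_\ell*K)(x)+O(\Delta^{2M+3}).\tag{B3}
$$

With Eqs. (4.5), this proves the first two of Eqs. (4.9). If $|x|\ge W+w-\Delta$ and $|y|\le\Delta$, the distance from $x-y$ to the support of $A$ is at least $c|x|$. The third follows, since $A$ has total variation at most $3$.

## Appendix C: One-sided inverse of the convolution

The argument below is a version of the Hermite-Biehler construction of functions with only real zeros [16]. One-sided inverses have also been used for deconvolution with vanishing characteristic functions [17].

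Let $v$ be smooth and vanish on $(-\infty,x_0]$, where $x_0\ge0$. I show that there is a smooth $h$, vanishing on $(-\infty,x_0+W]$, such that $h*A=v$ and

$$
\|h^{(j)}\|_{L^2(-\infty,X)}\le\frac{2X}W\|v^{(j)}\|_{L^2(-\infty,X)}\qquad(X>0,\ j\ge0).\tag{C1}
$$

Let $\alpha_-$ be the restriction of $\alpha$ to $[-W,0]$, and set $E=\delta_0+\delta_W*\alpha_-$. This measure is supported in $[0,W]$. Since $\|\alpha_-\|_1\le1/2$, the Neumann series gives a convolution inverse $E^{-1}$ on $[0,\infty)$ with total variation at most $2$. Let $\bar E$ be the mirror image of $E$. The evenness of $\alpha$ gives

$$
A=\delta_{-W}*E+\delta_W*\bar E=\delta_{-W}*E*(\delta_0+Q),\qquad Q=\delta_{2W}*\bar E*E^{-1}.\tag{C2}
$$

The measure $Q$ is supported in $[W,\infty)$. Its Fourier transform has modulus one, because the transforms of $E$ and $\bar E$ are complex conjugates. Convolution with $Q$ is therefore an isometry of $L^2(\mathbb R)$ that delays its input by at least $W$. Define

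$$
h=\sum_{\nu=0}^\infty\delta_W*E^{-1}*(-Q)^{*\nu}*v.\tag{C3}
$$

Term $\nu$ vanishes for $x\le x_0+(\nu+1)W$. The sum is thus locally finite, and it telescopes to give $h*A=v$.

At most $X/W$ terms are nonzero on $(-\infty,X)$. Each depends there only on the restriction of $v$ to $(-\infty,X)$, so its norm on that interval is at most $2\|v\|_{L^2(-\infty,X)}$. Differentiation commutes with the convolutions, and Eq. (C1) follows.

## Appendix D: An inequality for bandlimited functions

To prove Eq. (6.6), I use the following lemma of Landau [18, Sec. 3.9]. Suppose that $\psi$ is analytic and $|\psi(z)/\psi(z_0)|<e^L$ on $|z-z_0|\le\varrho$, with $L>1$. Let $Z$ list its zeros in $|z-z_0|\le\varrho/2$, with multiplicity. Then

$$
\left|\frac{\psi'(z)}{\psi(z)}-\sum_{\zeta\in Z}\frac1{z-\zeta}\right|\le\frac{CL}\varrho\qquad\text{for }|z-z_0|\le\varrho/4,\tag{D1}
$$

where $C$ is absolute. Jensen's formula also gives $|Z|\le L/\ln2$.

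Let $\psi\ne0$ be square-integrable with spectrum in $[-1,1]$, so that it is entire. For each integer $\nu$, define

$$
U_\nu=\max_{|z-\nu|\le2}|\psi|,\qquad V_\nu=\max_{|z-\nu|\le18}|\psi|,\qquad L=2+\ln\frac{V_\nu}{U_\nu}.\tag{D2}
$$

Apply Eq. (D1) with $\varrho=16$, taking $z_0$ to be a point where $U_\nu$ is attained. The estimate then holds throughout $|z-\nu|\le2$.

For $x\in[\nu,\nu+1]$ outside $Z$, let $D(x)=\min\{1,\operatorname{dist}(x,Z)\}$. On the disk $|z-x|\le D/2$, Eq. (D1) gives $|\psi'/\psi|\le C_1L/D$ for an absolute constant $C_1\ge2$. Hence $|\psi(z)|\le e|\psi(x)|$ on the disk of radius $D/(C_1L)$ about $x$. Cauchy's estimate, on this disk and on the unit disk about $x$ respectively, gives

$$
\left|\frac{\psi^{(j)}(x)}{\psi(x)}\right|\le e\,j!\left(\frac{C_1L}{D}\right)^j,\qquad|\psi^{(m)}(x)|\le m!\,U_\nu.\tag{D3}
$$

Since $j\ge1$, the integrand in Eq. (6.6) is at most $CU_\nu^2\min\{1,(\Delta L/D)^2\}$. Each zero contributes at most $4\Delta L$ to the integral of this minimum, and the region where $D=1$ contributes at most $\Delta L$. The integral over $[\nu,\nu+1]$ is therefore at most

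$$
CU_\nu^2(4|Z|+1)\Delta L\le C\Delta\,U_\nu^2L^2\le4C\Delta V_\nu^2,\tag{D4}
$$

where the last step uses $2+\ln v\le2v$ for $v\ge1$.

Finally, $|\psi|^2$ is subharmonic, so $V_\nu^2\le\pi^{-1}\int_{|z-\nu|\le19}|\psi|^2d^2z$. Each point of the plane lies in at most $39$ of these disks. Plancherel's theorem gives $\int|\psi(x+iv)|^2dx\le e^{2|v|}\int|\psi(x)|^2dx$ for real $v$. Thus $\sum_\nu V_\nu^2\le C\int|\psi|^2dx$, and summing Eq. (D4) over $\nu$ proves Eq. (6.6).
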